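# The Approximation Threshold for Stochastic Matroid Cover of Fixed Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Hellerstein and Kletenik proved that Adaptive Greedy approximates Stochastic Submodular Cover within a factor of $k(\ln R_1+1)$. Here $k$ is the number of states, and $R_1$ bounds the ratio between two non-zero gains of the same item in the same state. We consider matroid instances, in which each item yields a random element of a matroid, or nothing, and the goal is to span the matroid. These instances have $R_1=1$. On them the same analysis gives the factor $\kappa\le k$, where the *width* $\kappa$ is the largest number of different elements that one item can yield.

We show that this factor is exact. For every fixed $\kappa\ge2$ and $\epsilon>0$, it is NP-hard to approximate the optimal expected cost within $\kappa-\epsilon$, even for transversal matroids and $k=\kappa+1$ states. Thus Adaptive Greedy has the best polynomial-time ratio on matroid instances of each fixed width, unless NP = RP. We also prove, unconditionally, that the worst-case gap on these instances between the optimal strategy and the LP used in the analysis is exactly $\kappa$, even for integral LP solutions.

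## 1. Introduction

In the Stochastic Submodular Cover (StSuC) problem of Golovin and Krause (2011), items have independent random states, and the state of an item is seen only after the item is bought. A strategy buys items one at a time until a monotone submodular utility reaches its goal value $Q$. The aim is to minimize the expected cost.

Golovin and Krause claimed that Adaptive Greedy has ratio $\ln Q+1$ for integer-valued utilities. Nan and Saligrama (2017) found an error in the proof, and Hellerstein, Kletenik, and Parthasarathy (2021) later restored the bound. Other bounds do not involve $Q$. Deshpande, Hellerstein, and Kletenik (2016) gave the bound $k(\ln R+1)$ for integer-valued utilities, where $k$ is the number of states and $R$ is the largest utility of one item. Hellerstein and Kletenik (2018) completed its proof and obtained $k(\ln R_1+1)$ for real-valued utilities. They asked whether Adaptive Greedy achieves $\ln R_1+1$.

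We ask whether *any* efficient algorithm can avoid the factor $k$. To isolate this factor, we take the utility to be the rank function of a matroid, so that $R=R_1=1$. The deterministic problem is then to find a minimum-cost basis, which is easy. The analysis of Hellerstein and Kletenik shows that Adaptive Greedy has ratio $\kappa$ when each item can yield at most $\kappa$ different elements.

We prove two matching lower bounds for every fixed $\kappa\ge2$ and $\epsilon>0$. Both use transversal matroids and $\kappa+1$ states.

The first bound is that approximation within $\kappa-\epsilon$ is NP-hard (Theorem 1). Hence, unless NP = RP, no polynomial-time algorithm for StSuC has a ratio bounded by a function of $R$ and $R_1$ alone. In any guarantee in terms of $k$, $R$ and $R_1$, the growth in $k$ must be at least linear.

The second bound needs no complexity assumption. The optimal strategy can cost $\kappa-\epsilon$ times the value of the LP on which the upper bounds rest (Theorem 2). The cheap LP solution is integral, and even comes from a partition of the state vectors into subcubes.

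To our knowledge, earlier inapproximability results for the expected cost in StSuC are inherited from set cover. They are $(1-\epsilon)\ln Q$ (Dinur & Steurer, 2014) and $\ln R-O(\ln\ln R)$ (Trevisan, 2001). They do not grow with $k$, and they say nothing about instances with $R=1$. For set cover with sets of bounded size, the greedy ratio can in fact be improved (Gupta, Lee, & Li, 2023).

Harris and Nagarajan (2024) proved a lower bound for Adaptive Greedy itself, using correlated states. Singla (2018) gave an exactly optimal strategy for a related matroid basis problem, in which each item is a fixed element with a random weight. Decision trees have been separated from subcube partitions for Boolean functions (Kothari, Racicot-Desloges, & Santha, 2015). Our reduction starts from a theorem of Chan (2016), and it borrows the two-choice idea of cuckoo hashing (Pagh & Rodler, 2004).

Our construction needs one state in which an item yields nothing. If matroid instances are classified by $k$ instead of by width, our results place the threshold between $k-1$ and $k$. Its exact value in that parameter remains open, and we prove no hardness for $k=2$.

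## 2. Definitions and Background

An instance of StSuC has a set of items with costs $c_j>0$. Item $j$ has a random state $x_j$ in a set of size $k$. The states are independent and have known distributions. We write $g(F,x)$ for the utility of the item set $F$ under the state vector $x$. The set of all items has utility $Q$ for every $x$, and $F$ is a *cover* for $x$ if $g(F,x)=Q$. A *strategy* is a decision tree that always buys a cover. Let $\mathsf{OPT}$ be the least expected cost of a strategy.

In a *matroid instance*, each state of each item either *yields* an element of a given matroid or is *blank*. The utility $g(F,x)$ is the rank of the set of elements yielded by $F$. All gains are 0 or 1, so $R=R_1=1$. The *width* is the largest number of different elements that one item can yield. Splitting a state into identical copies does not change the width, so we may describe items with fewer than $k$ states.

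Our matroids are *transversal*. They are given by a bipartite graph between elements and demands, and the rank of a set of elements is the size of a largest matching from that set to the demands.

Adaptive Greedy repeatedly buys an item minimizing $c_j/\Delta(j)$, where $\Delta(j)$ is the expected gain from $j$. The minimum value is called the *rate* of the iteration. A small example shows that this algorithm does not achieve $\ln R_1+1$.

**Example 1.** *Two independent elements $a$ and $b$ are both needed. One item costs 9 and yields $a$. Another costs 19 and yields $b$. A third costs 10 and yields $a$ or $b$ with equal probability. Adaptive Greedy buys the first two and pays 28. Starting with the third item gives expected cost 24.*

The relaxation of Deshpande et al. (2016), called LPI by Hellerstein and Kletenik (2018), extends a program of Wolsey (1982). It has variables $z_j(x)\ge0$, where $z_j(x)$ may not depend on $x_j$. This restriction is the *Neighbor Property*. The LP minimizes $E[\sum_j c_jz_j(x)]$ subject to

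$$\sum_j\,[g(F\cup\{j\},x)-g(F,x)]\,z_j(x)\ \ge\ Q-g(F,x)\qquad\text{for all }F,x.$$

Let $\mathsf{LP}$ be its value. If $F(x)$ is a cover for each $x$, and the event $j\in F(x)$ never depends on $x_j$, then the indicators of these events form a feasible solution. In particular, $\mathsf{LP}\le\mathsf{OPT}$.

The upper bound that we will match follows directly from the analysis of Hellerstein and Kletenik.

**Lemma 1.** *On a matroid instance of width $\kappa$, Adaptive Greedy has expected cost at most $\kappa\cdot\mathsf{LP}$.*

*Proof.* Hellerstein and Kletenik (2018, Lemma 2 and the proof of Lemma 3) give a non-negative assignment to the dual of LPI whose objective value is the expected cost of Adaptive Greedy. They write out the case of two states, and the argument is the same for $k$ states. Each dual constraint belongs to an item $j$. Its right side is $c_j$, and its left side evaluates to

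$$\sum_{t=1}^{T}(\theta^t-\theta^{t-1})\Delta^t(j).$$

Here $\theta^0=0$, the numbers $\theta^1\le\dots\le\theta^T$ are the first $T$ rates of one run, and the expected gains satisfy $0<\Delta^t(j)\le c_j/\theta^t$.

In a matroid instance, $\Delta^t(j)$ changes only when one of the elements of $j$ enters the span. So the sum splits into at most $\kappa$ stretches on which $\Delta^t(j)$ is constant. Each stretch telescopes to at most $c_j$. Dividing the assignment by $\kappa$ makes it feasible, and weak duality gives the result. □

## 3. The $(\kappa-\epsilon)$ Hardness Bound

Our instance has $\kappa$ *layers*, and covering any one of them costs about 1. A single item can make progress in all layers at once, provided the strategy knows which elements it needs in each. Within a layer, these needs can be discovered cheaply only in a certain order. If the orders of the layers can be synchronized, the total cost is about 1. Otherwise it is about $\kappa$.

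We first show that a synchronization problem is NP-hard. We then build the instance and analyze the two cases.

### 3.1 Background from Chan, and a Timing Problem

Let $q$ be prime and let $3\le d\le q$. The set $\Lambda=\{(a+br)_{r=1}^d: a,b\in\mathbb Z_q\}$ is a balanced pairwise independent subgroup of $\mathbb Z_q^d$, and it contains the constant vectors. A *constraint* consists of $d$ distinct variables $v_1,\dots,v_d$ and a vector $\mathbf b\in\mathbb Z_q^d$. An assignment $\alpha$ satisfies it if $(\alpha(v_r))_{r=1}^d\in\mathbf b+\Lambda$. We use the following special case of Chan's main theorem. His instances are $d$-partite, so the variables of a constraint are distinct.

**Chan's Theorem.** *(Chan, 2016) Fix $q$, $d$ and $\delta>0$. Given a list of constraints, it is NP-hard to distinguish the case that some assignment satisfies at least a $1-\delta$ fraction of them from the case that none satisfies more than a $q^{2-d}+\delta$ fraction.*

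A *timing system* with parameters $(L,D,S)$ has a set of *clocks* and a list of *tests*. A test $T$ names a clock $v(T,r)$ for each position $r\in[D]$. For each *option* $\sigma\in[S]$, it also names a *level* $\ell(T,r,\sigma)\in\{0,\dots,L-1\}$. Informally, the test asks for a moment at which all its clocks show the levels named by one option.

A rule $T\mapsto\sigma(T)$ is *balanced* if, for uniformly random $(T,r)$, the level $\ell(T,r,\sigma(T))$ is uniform and independent of $v(T,r)$. We require that every constant rule be balanced and that every clock occur in a test.

The system is *$\gamma$-aligned* if there are a balanced rule and integers $\alpha(v)$ and $\mathrm{date}(T)$ such that all but a $\gamma$ fraction of the tests satisfy

$$\ell(T,r,\sigma(T))=\mathrm{date}(T)+\alpha(v(T,r))\qquad\text{for all }r.\tag{1}$$

A *schedule* gives each clock $v$ and level $i$ a finite collection of intervals of the steps $1,2,\dots$, with non-negative weights. Let $\phi_I(v,i)$ be the total weight of those intervals that meet a set $I$ of steps. We write $t$ for $I=\{t\}$. A schedule must satisfy

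$$\phi_{\mathbb N}(v,i)\le2\quad\text{and}\quad\sum_{i'}\phi_t(v,i')\le2\qquad\text{for all }v,i,t.\tag{2}$$

Define

$$f_T(I)=\frac1D\sum_{r}\sum_{\sigma}\phi_I\big(v(T,r),\ell(T,r,\sigma)\big).$$

The system is *$\gamma$-scattered* if the following holds for every schedule. For all but a $\gamma$ fraction of the tests $T$, the steps can be partitioned into at most $L^2$ intervals $I$, called the *rounds* of $T$, each with $f_T(I)\le\gamma$.

**Lemma 2.** *For every $\gamma>0$ there are $D$, $S$ and arbitrarily large $L$ with the following property. A polynomial-time reduction maps satisfiable formulas to $\gamma$-aligned systems, and unsatisfiable formulas to $\gamma$-scattered systems, with parameters $(L,D,S)$.*

*Proof.* Let $G=\lceil7/\gamma\rceil$, $d_0=4G+3$ and $d=Gd_0$. Take a large prime $q$, and then a large multiple $L$ of $q$. Apply Chan's Theorem with $\delta=q^{2-d}$.

The clocks are the variables. The options are the tuples $\sigma=(\sigma_1,\dots,\sigma_G)\in\Lambda^G$, so $S=q^{2G}$. There is a test for each choice of constraints $C_1,\dots,C_G$ from the list and each function $\tau:\Lambda^G\to\{0,\dots,L-1\}$.

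The positions of a test are the $D=Gd$ pairs $(j,r)$. The clock at $(j,r)$ is the $r$th variable of $C_j$. Its level under $\sigma$ is

$$\big(\tau(\sigma)+(\mathbf b_j+\sigma_j)_r\big)\bmod L,$$

where $\mathbf b_j$ is the vector of $C_j$, and elements of $\mathbb Z_q$ are read as integers in $\{0,\dots,q-1\}$. Every rule that ignores $\tau$ is balanced.

Suppose $\alpha$ satisfies a $1-\delta$ fraction of the constraints. If it satisfies all of $C_1,\dots,C_G$, choose $\sigma(T)$ so that each $\mathbf b_j+\sigma_j$ lists the values of $\alpha$ on $C_j$. Otherwise use a fixed option. Put $\mathrm{date}(T)=\tau(\sigma(T))$. Then (1) fails with probability at most $G\delta+q/L\le\gamma$.

Now suppose that no assignment satisfies more than a $2q^{2-d}$ fraction, and fix a schedule. Write $f_T=\frac1G\sum_jf_{T,j}$, where $f_{T,j}$ averages over the $d$ positions of $C_j$. Note that $f_{T,j}$ depends only on $(C_j,\tau)$. We first bound it at a fixed step $t$.

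Let the *list* of $v$ consist of the residues modulo $q$ of the levels $i$ with $\phi_t(v,i)\ge1/G$. By (2) it has at most $2G$ members. Call a constraint *exceptional* if some vector in $\mathbf b+\Lambda$ has at least $d_0$ coordinates in the corresponding lists. Let $\zeta$ be the fraction of exceptional constraints.

Assign the variables independently. With probability $1/2$ use a uniform member of the list (any value if the list is empty), and otherwise use a uniform member of $\mathbb Z_q$. An exceptional constraint is satisfied with probability at least $2^{-d}(2G)^{-d_0}q^{d_0-d}$. Therefore

$$\zeta\le2^{d+1}(2G)^{d_0}q^{2-d_0}=\frac{2^{d+1}(2G)^{d_0}}{qS^2}=:\zeta_0.$$

Call an option *active* if one of its $d$ values $\phi_t$ in $f_{T,j}(t)$ is at least $1/(GS)$. Each clock has at most $2GS$ levels with such a value. So, given $C_j$, the options are active independently, each with probability at most $2GSd/L$.

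The inactive options together contribute at most $1/G$ to $f_{T,j}(t)$. The levels of any one option, reduced modulo $q$, form a vector in $\mathbf b_j+\Lambda$. So if $C_j$ is not exceptional, each option contributes at most $2d_0/d+1/G=3/G$.

Hence $f_{T,j}(t)>4/G$ requires either two active options, or one active option and an exceptional $C_j$. With $K=2GdS^2$, this gives

$$P_T\big(f_{T,j}(t)>4/G\big)\le (K/L)^2+\zeta_0K/L.\tag{3}$$

We next pass from a fixed step to all steps. Let $w_v(t)$ be the total weight of the intervals of $v$ that begin by step $t$. The *checkpoints* of $v$ are step 1 and the steps at which $\lfloor Gw_v(t)\rfloor$ increases. By (2) there are at most $3GL$ of them. Start a new round of $T$ at each checkpoint of each of its clocks. This gives at most $3GLD\le L^2$ rounds.

Discard $T$ if two options give the same level at some position. This has probability at most $DS^2/L$.

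Also discard $T$ if, for some $j\ne j'$, we have $f_{T,j}(t)>4/G$ at a checkpoint $t$ of a clock of $C_{j'}$. These checkpoints are independent of $(C_j,\tau)$. By (3), this event has probability at most $3dG^3(K^2/L+\zeta_0K)$. Since $\zeta_0K\to0$ as $q\to\infty$, taking $q$ and then $L$ large discards at most a $\gamma$ fraction of the tests in all.

Let $T$ be a remaining test, and let $I$ be a round that starts at a checkpoint $t$ of a clock of $C_{j'}$. Different options give different levels, so $f_{T,j'}(t)\le2$. Thus $f_T(t)\le6/G$. For each clock of $T$, the intervals that begin in $I$ after step $t$ have total weight less than $1/G$. Hence $f_T(I)\le7/G\le\gamma$. □

### 3.2 The Instance

Fix $\kappa\ge2$ and $\epsilon>0$. We choose constants in the following order:

1. large integers $h$ and $B$;
2. a small $\gamma>0$, which determines $D$ and $S$;
3. values $L_1<\dots<L_\kappa$ allowed by Lemma 2, with $L_{s+1}\ge L_s^4/\gamma^2$;
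4. a large integer $M$.

Given a formula, Lemma 2 produces one timing system with parameters $(L_s,D,S)$ for each layer $s\in[\kappa]$. Either all are $\gamma$-aligned or all are $\gamma$-scattered.

Let $1/\lambda$ be an integer that exceeds both the sizes of these systems and a sufficiently large constant. We take it polynomial in the size of the formula. The notation $o(1)$ refers to $\lambda\to0$ with the constants fixed. The notation $O(1/M)$ hides only constants chosen before $M$. An event holds *with overwhelming probability* (w.o.p.) if its failure probability is smaller than every fixed power of $\lambda$.

**Jobs, blocks and slots.** Put $\nu_0=0$ and $\nu_s=2L_s(\nu_{s-1}+2)+5$. For $0\le i\le L_s$, let

$$m_{s,i}=\lambda^{2i-\nu_s},\qquad n_{s,i}=BD^{s-1}m_{s,i}.$$

Then $n_{s,i+1}=\lambda^2n_{s,i}$, and $m_{s,i}$ divides $m_{s',i'}$ whenever $s<s'$. With $m_{0,0}=1$, we also have

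$$n_{s,i}\ge\lambda^{-5}(m_{s-1,0}/\lambda)^{2L_s}.\tag{4}$$

A *job* of layer $s$ is a tuple $J=(T_1,\dots,T_{s-1},v)$, consisting of one test from each earlier system and a clock of system $s$. For $0\le i<L_s$, its *blocks* at level $i$ are the tuples $(J,i,r_1,\dots,r_{s-1},y)$, with each $r_j\in[D]$ and $y\in\mathbb Z_{m_{s,i}}$. Each block has its own $MB$ *slots*. Thus $J$ has $n_{s,i}/B$ blocks and $Mn_{s,i}$ slots at level $i$.

**Points and prices.** Let $m=m_{\kappa,0}/\lambda$. A *point* is a tuple $\omega=(T_1,r_1,\dots,T_\kappa,r_\kappa,y)$, with a test and a position from each system, and $y\in\mathbb Z_m$. Let $\Omega$ be the set of points. An option $\sigma$ *sends* $\omega$ to the following block of layer $s$:

$$\big((T_1,\dots,T_{s-1},v(T_s,r_s)),\ i,\ r_1,\dots,r_{s-1},\ y\bmod m_{s,i}\big),\qquad i=\ell(T_s,r_s,\sigma).$$

The job of this block does not depend on $\sigma$. Let $\mu_J$ be the fraction of points sent to job $J$. These fractions sum to 1 in each layer. The *price* $\pi(a)$ of a slot $a$ of $J$ at level $i$ is

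$$\pi_{J,i}=\frac{\mu_J}{L_s\,n_{s,i}}.$$

If $\sigma=\sigma(T_s)$ follows a balanced rule, then exactly $B\pi_{J,i}|\Omega|$ points are sent to each block of $J$ at level $i$. This number is a positive multiple of $m/m_{s,i}$, so it is at least $1/\lambda$.

**The matroid.** A *route* of $J$ specifies an ordered pair of distinct slots of $J$ at each level. The demands are the routes of all jobs, and $Q$ is their number. The elements are the slots, together with one private element for each route. A route is adjacent to its slots and to its private element.

**The items.** Let $c=1/|\Omega|$. For a slot $a$, let $p(a)=c/\pi(a)\le B\lambda$. Put $H=S^\kappa B(MB)^{\kappa-1}$. All coins below are independent.

- *Shared items.* There is one for each point $\omega$, each choice of options $\sigma_1,\dots,\sigma_\kappa$, and each choice of slots $a_1,\dots,a_\kappa$, where $a_s$ lies in the layer-$s$ block to which $\sigma_s$ sends $\omega$. The item costs $c$. It has a coin for each $a_s$, with heads probability $p(a_s)$. It yields the first $a_s$ whose coin is heads, and it is blank if there is none. Each slot $a$ lies in exactly $H/p(a)$ shared items.
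- *Solo items.* Each slot $a$ has one, of cost $\pi(a)$. It has a single coin and yields $a$ on heads. On tails, which has probability $\lambda(1-p(a))^{-H/p(a)}\le e^{2H}\lambda$, it is blank.
- *Sure items.* Each route of a layer-$s$ job $J$ has one, of cost $\pi_{J,L_s-1}/\lambda$. It always yields the private element.
- *Starter items.* Each such route also has one, of cost $\lambda/Q$. It is blank with probability $n_{s,0}/Q_J$, where $Q_J$ is the number of routes of $J$. Otherwise it yields the private element.

The sure items guarantee that rank $Q$ is attainable. The instance has width $\kappa$ and $\kappa+1$ states. Its encoding length and the total cost of its items are polynomial in $1/\lambda$. Consequently, assuming an event that holds w.o.p. changes each expectation below by $o(1)$.

**Tokens.** We generate the states of the starter items as follows. For each job $J$, draw a Poisson number $N_J$ with mean $-Q_J\ln(1-n_{s,0}/Q_J)=(1+o(1))n_{s,0}$. Then draw a list of $N_J$ independent uniform routes, called *tokens*. Make a starter item blank exactly when its route was drawn. This gives the correct product distribution.

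A strategy can buy all starter items, at total cost $\lambda$, and sample the tokens from their conditional distribution. Randomization does not lower the optimal expected cost. So telling the strategy the tokens for free changes $\mathsf{OPT}$ by at most $\lambda$. From now on we do so. We also condition on fixed values $N_J=(1+o(1))n_{s,0}$, since such values occur w.o.p.

When the layer is clear, we write $L$ and $n_i$ for $L_s$ and $n_{s,i}$.

The idea is that about $n_i$ tokens will need a slot at level $i$, because all their lower slots fail to appear. Serving them costs about $\mu_J/L$. They occupy only about a $2/M$ fraction of the slots at that level, so it is wasteful to serve them before learning which tokens they are.

### 3.3 The Aligned Case

A slot is *available* if some item yields it under the actual state vector. Slots of one layer lie in disjoint sets of items, so they are available independently. A shared item containing $a$ yields it with probability at least $(1-\kappa B\lambda)p(a)$. Hence a slot is unavailable with probability at most $\lambda'=\lambda e^{2\kappa BH\lambda}=(1+o(1))\lambda$.

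Let $A_{J,0}$ be the list of tokens of $J$. Given $A_{J,i}$, scan it in order. Accept a token if it and the previously accepted tokens can be matched to available slots of level $i$. The accepted tokens form a largest matchable set. Let $A_{J,i+1}$ consist of the other tokens.

**Lemma 3.** *W.o.p., $|A_{J,i}|\le(1+20/M)^{i+1}n_i$ for all $J$ and $0\le i\le L$.*

*Proof.* Take $M$ so large that these factors are at most 2, and use induction on $i$. The case $i=0$ is clear. Condition on $A_{J,i}$, which is determined by the lower levels. Its $N\le2n_i$ tokens have independent uniform pairs among the $K=Mn_i$ slots of level $i$.

A *path* consists of distinct tokens $u_1,\dots,u_t$ and slots $a_0,\dots,a_t$, where $u_j$ has slots $a_{j-1}$ and $a_j$, and the inner slots $a_1,\dots,a_{t-1}$ are distinct and available. It is *blocked* if each of $a_0$ and $a_t$ is unavailable or equals an inner slot.

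We claim that every unmatchable set of tokens contains a blocked path. Take a minimal unmatchable set $U$. By minimality and Hall's theorem, $U$ has fewer available slots than tokens, it is connected through available slots, and each of those slots belongs to at least two of its tokens.

Take a longest path in $U$, and suppose that $a_0$ is available and not inner. Then $a_0$ belongs to another token of $U$. That token lies on the path, since otherwise we could extend the path. So $a_0=a_t$, and we have a cycle with $t$ tokens and $t$ available slots. The cycle cannot be all of $U$, so another token of $U$ shares a slot with it. This gives a longer path, a contradiction. The same argument applies to $a_t$, which proves the claim.

Deleting one token from each blocked path therefore leaves a matchable set. The expected number of tokens that form a blocked path on their own is at most $N\lambda'^2$.

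For $t\ge2$, there are at most $(2N)^t$ sequences of oriented tokens. Consecutive slots agree with probability $K^{1-t}$. Given this, an end slot coincides with another slot of the sequence with probability at most $2t/(K-1)$. Without such a coincidence, both ends must be unavailable. Since $2N/K\le4/M$,

$$E|A_{J,i+1}|\le N\lambda'^2+\sum_{t\ge2}(2N)^tK^{1-t}\Big(\lambda'^2+\frac{2t}{K-1}\Big)\le\Big(1+\frac{16}M\Big)N\lambda'^2+O(1).$$

Changing one token, or the availability of one slot, changes $|A_{J,i+1}|$ by at most 1. By McDiarmid's inequality, it exceeds its mean by $n_{i+1}/M$ with probability $\exp(-\Omega(\lambda^4n_i))$. Together with (4), this completes the induction. □

Fix a balanced rule for each system, so that each point is sent to one block in each layer. The *targets* of $(J,i)$ are the first level-$i$ slots of the tokens in $A_{J,i}$. We use three operations, with ties broken in a fixed way. No item is bought twice.

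- To *visit* a point, select a target not yet obtained in each of its $\kappa$ blocks, or any slot of the block if there is no such target. Buy the shared item of this point that corresponds to these options and slots.
- To *check* a slot not yet obtained, buy its solo item. If that is blank, buy all its shared items. This obtains the slot or proves it unavailable.
- To *close* $(J,i)$, check its targets. Also check the second level-$i$ slot of each token of $A_{J,i}$ whose first slot is unavailable, or which shares a level-$i$ slot with another token of $A_{J,i}$.

Closing $(J,i)$ determines $A_{J,i+1}$ from $A_{J,i}$. It also obtains slots to which all accepted tokens can be matched.

A *plan* for $\Omega'\subseteq\Omega$ first buys the starter items. It then visits each point of $\Omega'$ once and closes each $(J,i)$ once, in a fixed order. It must close $(J,i)$ after $(J,i-1)$ and after all visits to blocks of $(J,i)$. Finally it buys the sure items of the tokens in each $A_{J,L}$.

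A plan always buys a cover. It need not be a strategy, because a visit may use $A_{J,i}$ before that set has been discovered.

**Lemma 4.** *Every plan for $\Omega'$ has expected cost at most*

$$1+\kappa\Big(1-\frac{|\Omega'|}{|\Omega|}+\frac3{\sqrt B}\Big)+O(1/M)+o(1).$$

*Proof.* The visits cost at most 1. The starter items cost $\lambda$, and the sure items cost $o(1)$ by Lemma 3.

Call a shared item *exposed* if, for some $(J,i)$, it contains a level-$i$ slot of a token of $A_{J,i}$ and the solo item of that slot is blank. Checks buy no other shared items. The shared items of a slot $a$ cost $H\pi(a)$ in total, and $A_{J,i}$ is independent of the solo items at level $i$. So the expected total cost of exposed items is at most

$$\sum_{J,i}2E|A_{J,i}|\cdot e^{2H}\lambda\cdot H\pi_{J,i}=o(1).$$

A token of $A_{J,i}$ has its second slot checked with probability at most $8/M+o(1)$. The solo items for these checks cost $O(1/M)+o(1)$. It remains to bound the total price of the targets still missing when their level is closed.

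For the analysis, reveal the tokens and the solo coins. Then reveal the exposed items, level by level. This determines all sets $A_{J,i}$ and leaves the other coins with their original distribution.

At a visit, use the coins of the selected item if it is not exposed. These coins are fresh, because each shared item belongs to only one point. If the item is exposed, use fresh dummy coins with the same biases. Call a head *wasted* if it is a dummy, or if an earlier layer also has a head at that visit. The expected total price of wasted heads is $o(1)$, since exposed items cost $o(1)$ and all biases are at most $B\lambda$.

Consider a block $\beta$. Let $Y$ be the number of tokens of $A_{J,i}$ whose first slot lies in $\beta$. Let $W$ be the number of heads for $\beta$ at its visits. Each unwasted head obtains a new target if one remains. So the number of missing targets is at most $(Y-W)^+$ plus the number of wasted heads.

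The variable $W$ is binomial, with some mean $b_\beta\le B$. Given $A_{J,i}$ as in Lemma 3, the variable $Y$ is binomial with mean at most $(1+O(1/M))B\le2B$. Bounding mean deviations by standard deviations gives

$$E(Y-W)^+\le(B-b_\beta)+3\sqrt B+B\cdot O(1/M)+o(1).$$

Let $\pi_\beta$ be the price of the slots in $\beta$. In each layer, $\sum_\beta\pi_\beta B=1$ and $\sum_\beta\pi_\beta b_\beta=|\Omega'|/|\Omega|$. Multiplying by $\pi_\beta$ and summing proves the lemma. □

**Lemma 5.** *If all systems are $\gamma$-aligned, then $\mathsf{OPT}\le1+\kappa^2\gamma+3\kappa/\sqrt B+O(1/M)+o(1)$.*

*Proof.* Use the rules given by alignment. Let $\Omega'$ consist of the points whose tests all satisfy (1), so $|\Omega'|\ge(1-\kappa\gamma)|\Omega|$. Visit these points in lexicographic order of $(\mathrm{date}(T_1),\dots,\mathrm{date}(T_\kappa))$.

The points sent to a job $J=(T_1,\dots,T_{s-1},v)$ agree in their first $s-1$ dates, and they are sent to level $\mathrm{date}(T_s)+\alpha(v)$. So the levels at which $J$ is visited never decrease. Close $(J,i)$ just before the first visit to a higher level of $J$, or at the end if there is no such visit. Every set $A_{J,i}$ is then known before it is used. The plan is therefore a strategy, and Lemma 4 applies. □

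### 3.4 The Scattered Case

Fix any strategy of expected cost at most $\kappa$. We will show that it spends about 1 on each layer, and that almost none of its spending serves two layers.

A slot is *dead* if all its coins are tails. Slots are dead independently, each with probability exactly $\lambda$. A token *reaches* level $i$ if all its slots below level $i$ are dead. It is a *survivor* if it reaches level $L$.

A slot $a$ becomes *settled* as soon as one of the following happens: a bought item has heads for $a$, the solo item of $a$ is bought, or the total spent on items containing $a$ reaches $h\pi(a)$.

We follow the run through an *observer*, who sees the tokens, all coins of bought items, and all coins of settled slots. Given this information, the unseen coins keep their original distribution. An unsettled slot $a$ has had fewer than $h/p(a)$ coins seen, all of them tails. So unsettled slots are dead independently, each with conditional probability between $\lambda$ and $e^{2h}\lambda$.

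When an item containing an unsettled slot $a$ is bought,

$$\pi(a)\cdot P(\text{heads for }a)\le\text{the cost of the item}.\tag{5}$$

A slot settled without heads has had at least $\pi(a)$ spent on it. Each item contains at most one slot per layer. So in each layer

$$E\sum_{a\text{ settled}}\pi(a)\le2\kappa.\tag{6}$$

A *step* is one purchase. A token is *at level* $i<L$ during a step if, just before the step, its slots below level $i$ are settled and dead, and its other slots are unsettled. Its two level-$i$ slots are then *open*. The steps that a token spends at one level form an interval, and higher levels come later. A token at level $i$ is a survivor with conditional probability at least

$$\lambda^{2(L-i)}=n_L/n_i.\tag{7}$$

Finally, let $s<s'$, and consider a slot in the layer-$s'$ block $(J,i,r_1,\dots,r_{s'-1},y)$. Its *$s$-pattern* is $(r_1,\dots,r_s,y\bmod m_{s,0})$. Let $\mathcal X_s$ be the set of $s$-patterns. They are equally frequent among the slots of $J$ at each level.

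**Lemma 6.** *W.o.p., the following hold for every job.*

*(a) For $0\le i\le L$, the number of tokens that reach level $i$ is $(1+o(1))n_i$.*

*(b) Let $a$ be a slot at level $i$, and let $P$ be a proper subset of the $2i$ places of a route below level $i$. At most $(3/M)\lambda^{|P|-2i}$ tokens contain $a$ and have dead slots in all places of $P$.*

*(c) For each earlier layer $s$, each sequence in $\mathcal X_s^{2L}$ is the pattern sequence of at most $2n_L/|\mathcal X_s|^{2L}$ survivors.*

*(d) During every step, $\sum_i(\text{number of tokens at level }i)/n_i\le2$.*

*Proof.* We have $|\mathcal X_s|\le m_{s,0}/\lambda$. By (4) and Chernoff bounds, w.o.p. a $(1+o(1))\lambda$ fraction of the slots is dead at each level, and also within each pattern at each level. Condition on such a set of dead slots.

The counts in (a), (b) and (c) are then binomial. Their means are $1+o(1)$ times $n_i$, $(2/M)\lambda^{|P|-2i}$ and $n_L/|\mathcal X_s|^{2L}$, respectively. Each mean is $\Omega(1/\lambda)$, and there are polynomially many counts. So Chernoff bounds give (a), (b) and (c).

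For (d), let $Z$ be the number of survivors, and let $\mathcal F_t$ be the observer's information before step $t$. By (7), the sum in (d) is at most

$$\frac{E[Z\mid\mathcal F_t]}{n_L}\le\frac32+\frac{N_J}{n_L}\,P\big(Z>\tfrac32n_L\mid\mathcal F_t\big).$$

The conditional probability is a non-negative martingale. By (a), its mean is smaller than every power of $\lambda$. By Doob's maximal inequality, w.o.p. it never exceeds $n_L/(2N_J)$. □

We can now prove the two main lemmas. Let $X_s$ be the total cost of the steps whose item contains an open slot of layer $s$. Let $X_{s,s'}$ be the total cost of those whose item contains open slots of both layers $s$ and $s'$.

**Lemma 7.** *For every layer $s$, $E[X_s]\ge1-2e^{-h}-O(1/M)-o(1)$.*

*Proof.* Consider the pairs $(u,i)$, where $u$ is a token of a layer-$s$ job $J$ and $u$ reaches level $i<L$. Give such a pair weight $\pi_{J,i}$. The expected total weight is $1+o(1)$. We discard five kinds of pairs and bound their expected weight, omitting $o(1)$ terms.

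1. *The token shares a level-$i$ slot with another token that reaches level $i$.* The level-$i$ slots are independent of which tokens reach that level. By Lemma 6(a), the weight is at most $8/M$.

2. *The pair is not of the first kind, and the sure item of $u$ is bought.* For each route and level there is at most one such pair. The pairs of one route weigh at most $2\pi_{J,L-1}$, which is $2\lambda$ times the cost of its sure item. The total is at most $2\lambda\kappa$.

3. *A level-$i$ slot $a$ of $u$ is settled without heads.* Condition on the tokens and on the coins of all other slots. This determines whether $u$ reaches level $i$. The event requires that the solo coin of $a$ be tails, or that the first $\lceil h/p(a)\rceil$ shared coins of $a$ that are bought be tails. Its probability is at most $e^{-h}+o(1)$. There are two slots, so the weight is at most $2e^{-h}$.

4. *A slot $a$ of $u$ at some level $i'>i$ is ever settled.* Apply Lemma 6(b) to $a$, with $P$ the set of places below level $i$. For each $i$, the pairs involving $a$ weigh at most $(3/M)\lambda^{2i-2i'}\pi_{J,i}=3\pi(a)/M$. By (6), the total is at most $6\kappa L/M$.

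5. *When a level-$i$ slot $a$ of $u$ becomes settled, some lower slot of $u$ is unsettled.* Condition on the observer's information just after $a$ is settled. For a token containing $a$, let $P$ be its set of settled places below level $i$. The token matters only if $P$ is proper and all slots in $P$ are dead. It then reaches level $i$ with probability at most $(e^{2h}\lambda)^{2i-|P|}$. By Lemma 6(b), these probabilities sum to at most $3\cdot4^Le^{4hL}/M$ over all such tokens. By (6), the total weight is $O(1/M)$.

Let $(u,i)$ be a remaining pair. The starter item of $u$ is blank and its sure item is not bought. So some bought item has heads for a slot of $u$. The lower slots of $u$ are dead and the higher ones are never settled, so this slot is at level $i$.

Consider the first step that settles a level-$i$ slot $a$ of $u$. That step settles no other slot of the layer. Since the pair is not of the fifth kind, all lower slots of $u$ were settled earlier. Thus $a$ is open during the step. Since the pair is not of the third kind, the step has heads for $a$.

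Different remaining pairs give different slots, because none is of the first kind. Their weight is therefore at most the total price of the slots that get heads while open. By (5), the expectation of that total is at most $E[X_s]$. □

**Lemma 8.** *If $s<s'$ and system $s$ is $\gamma$-scattered, then $E[X_{s,s'}]\le28(h+1)B\gamma+o(1)$.*

*Proof.* Write $L'=L_{s'}$ and $n'=n_{s',L'}$. A token $u$ of layer $s'$ is *lucky at level $i$* if, during some step when it is at level $i$, one of its level-$i$ slots lies in a shared item together with an open slot of layer $s$. At most $(h+1)\pi(a)$ is spent on a slot $a$ while it is unsettled. Hence

$$X_{s,s'}\le2(h+1)\sum_{J}\sum_{u,i}\pi_{J,i}\,\mathbf 1[u\text{ is lucky at level }i],$$

where $J$ ranges over the jobs of layer $s'$ and $u$ over the tokens of $J$.

The observer knows when $u$ first becomes lucky at level $i$. Applying (7) at that moment gives

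$$P(u\text{ is lucky at }i)\le\frac{n_{s',i}}{n'}\,P(u\text{ is lucky at }i\text{ and is a survivor}).$$

Therefore $E[X_{s,s'}]\le2(h+1)E[\Phi]$, where

$$\Phi=\sum_J\frac{\mu_J}{L'n'}\sum_{\text{survivors }u\text{ of }J}(\text{number of levels at which }u\text{ is lucky}).$$

It suffices to show that $\Phi\le14B\gamma$ on every run satisfying Lemma 6. Fix such a run.

For each choice of $T_1,\dots,T_{s-1}$, we define a schedule for system $s$. For clock $v$ and level $i$, take the intervals that the tokens of job $(T_1,\dots,T_{s-1},v)$ spend at level $i$, each with weight $1/n_{s,i}$. Parts (a) and (d) of Lemma 6 give (2).

Since system $s$ is scattered, all but a $\gamma$ fraction of the tests $T_s$ have rounds for this schedule. The layer-$s'$ jobs whose test $T_s$ has none have total $\mu_J$ at most $\gamma$. They contribute at most $2\gamma$ to $\Phi$.

Fix any other job $J$ of layer $s'$, with its at most $L_s^2$ rounds. Consider a slot of $J$ with $s$-pattern $(r_1,\dots,r_s,y)$. It shares items with slots from only $S$ blocks of layer $s$, one for each option $\sigma$. That block has job $(T_1,\dots,T_{s-1},v(T_s,r_s))$, level $i=\ell(T_s,r_s,\sigma)$, and remaining coordinates $(r_1,\dots,r_{s-1},y\bmod m_{s,i})$.

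Call the pattern *hot* in round $I$ if one of these blocks has an open slot during some step of $I$. A layer-$s$ job has $n_{s,i}/B$ blocks at level $i$, and each token opens slots in at most two of them. So the fraction of those blocks with an open slot during $I$ is at most $2B\phi_I(v,i)$. Consequently the fraction of hot patterns is at most $2Bf_{T_s}(I)\le2B\gamma$.

For a sequence $\xi\in\mathcal X_s^{2L'}$, let $\chi_{I,i}$ indicate that one of its two level-$i$ patterns is hot in round $I$. Define

$$\Psi(\xi)=\max_{I_0\le I_1\le\dots\le I_{L'-1}}\ \sum_i\chi_{I_i,i},$$

where rounds are ordered by time. A token passes through its levels in order. So a token with pattern sequence $\xi$ is lucky at no more than $\Psi(\xi)$ levels.

Keep the run fixed and let $\xi$ be uniformly random. For each $I$, the variables $\chi_{I,i}$ are independent, with mean at most $4B\gamma$. Let $W_I$ be the largest absolute value of their centered partial sums. Doob's $L^2$ inequality gives $E[W_I]\le\sqrt{L'}$. In the definition of $\Psi$, each round is used on consecutive levels, so $\Psi\le4B\gamma L'+2\sum_IW_I$. Since $L'\ge L_s^4/\gamma^2$,

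$$E_\xi[\Psi]\le4B\gamma L'+2L_s^2\sqrt{L'}\le6B\gamma L'.$$

By Lemma 6(c), the sum of $\Psi$ over the survivors of $J$ is at most $2n'E_\xi[\Psi]$. So $J$ contributes at most $12B\gamma\mu_J$ to $\Phi$. In total, $\Phi\le12B\gamma+2\gamma\le14B\gamma$. □

Combining the aligned and scattered cases gives our first theorem.

**Theorem 1.** *Fix $\kappa\ge2$ and $\epsilon>0$. For matroid instances of width $\kappa$, with $\kappa+1$ states and an explicitly given transversal matroid, it is NP-hard to distinguish $\mathsf{OPT}\le1+\epsilon$ from $\mathsf{OPT}\ge\kappa-\epsilon$. Unless NP = RP, no polynomial-time algorithm for these instances has approximation ratio $\kappa-\epsilon$, while Adaptive Greedy has ratio $\kappa$.*

*Proof.* Every integer $t\ge0$ satisfies $1\ge t-\binom t2$. Apply this at each step, with $t$ the number of open slots in the item bought. The cost of the strategy is then at least $\sum_sX_s-\sum_{s<s'}X_{s,s'}$.

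For an unsatisfiable formula, Lemmas 7 and 8 give

$$\mathsf{OPT}\ge\kappa-2\kappa e^{-h}-14\kappa^2(h+1)B\gamma-O(1/M)-o(1).$$

Strategies of expected cost above $\kappa$ satisfy this bound trivially. For a satisfiable formula, Lemma 5 applies. Choosing $h$ and $B$, then $\gamma$ and the $L_s$, then $M$, and finally $\lambda$ makes the total error in each bound less than $\epsilon$. This proves the first statement.

Suppose a polynomial-time algorithm has ratio $\kappa-\epsilon$, and apply the reduction with a sufficiently smaller error. The algorithm's expected costs in the two cases are then separated by a constant. The total cost of all items is polynomially bounded, so polynomially many simulated runs distinguish the cases with high probability. Thus NP ⊆ BPP, which implies NP = RP. The ratio of Adaptive Greedy is Lemma 1. □

## 4. The $(\kappa-\epsilon)$ Bound on the LP Gap

The same construction determines how far LPI can be from the optimal strategy. A decision tree must discover the sets $A_{J,i}$ before it uses them. A solution to LPI may use them first and verify them afterwards.

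Call a family of covers $F(x)$ *unambiguous* if $F(x')=F(x)$ whenever $x'$ agrees with $x$ on $F(x)$. The subcubes obtained by fixing $x$ on $F(x)$ then partition the state vectors.

Such a family has the Neighbor Property. Indeed, suppose $x$ and $x'$ differ only at $j$. If either cover omits $j$, then the two covers are equal. So an unambiguous family gives an integral solution to LPI with the same expected cost.

**Lemma 9.** *For every input formula, the instance of Section 3.2 has an unambiguous family of covers with expected cost at most $1+3\kappa/\sqrt B+O(1/M)+o(1)$.*

*Proof.* Use constant rules and $\Omega'=\Omega$. Take the plan that performs all visits first and then closes the levels in order. Lemma 4 bounds its expected cost. The plan uses auxiliary randomness to generate the tokens from the states of the starter items. Fix this randomness so that the expected cost does not increase, and let $F(x)$ be the set of items bought on $x$.

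Suppose $x'$ agrees with $x$ on $F(x)$. The starter items belong to $F(x)$, so the tokens are the same. Every slot checked on $x$ was either obtained or had all its items bought. It therefore has the same availability under $x'$. The checked slots determine $A_{J,i+1}$ from $A_{J,i}$, so by induction all these sets are the same for $x$ and $x'$.

Each decision of the plan depends only on these sets and on the items already bought. Hence $F(x')=F(x)$. □

Apply the construction to any fixed unsatisfiable formula. The proof of Theorem 1 gives $\mathsf{OPT}\ge\kappa-\epsilon$, and Lemma 9 gives a family of cost at most $1+\epsilon$. Together with Lemma 1, this proves our second theorem.

**Theorem 2.** *For every $\kappa\ge2$ and $\epsilon>0$, there is a transversal matroid instance of width $\kappa$, with $\kappa+1$ states, that has $\mathsf{OPT}\ge\kappa-\epsilon$ and an unambiguous family of covers of expected cost at most $1+\epsilon$. Consequently, the supremum of $\mathsf{OPT}/\mathsf{LP}$ over matroid instances of width $\kappa$ is exactly $\kappa$, and it remains $\kappa$ if LPI is restricted to integral solutions.*
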